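# Directed Multicuts of Capacity $O(F^{1.486})$

Claude

*Autonomous unpublished manuscript*

#### Abstract

Cheriyan, Karloff and Rabani (2001) showed that a directed network with all arc capacities at least 1 and maximum multicommodity flow value $F$ has a multicut of capacity $O(F^3)$, however large the network is. Gupta lowered the bound to $O(F^2)$, and Bodwin and Samborska recently obtained $F^{3/2}n^{o(1)}$ for $n$-vertex networks. Under the same assumption on the capacities, we prove the bound $O(F^{1.486})$, with no dependence on the number of vertices or commodities. A randomized algorithm finds the multicut in expected polynomial time.

## 1 Introduction

A *network* $G$ consists of a digraph $(V,E)$, positive arc capacities $c$, and $k$ commodities $(s_i,t_i)$. A *multicut* is a set of arcs that meets every $s_i\to t_i$ path, for all $i$. A *fractional multicut* is a length function $x\ge0$ on the arcs under which all these paths have length at least 1, and its cost is $\sum_e c(e)x(e)$. Write $C(G)$ for the least capacity of a multicut and $F(G)$ for the least cost of a fractional multicut. By duality, $F(G)$ is also the maximum value of a multicommodity flow.

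In undirected networks $C(G)=O(\log(k+1))F(G)$ [6]. In directed networks the ratio can approach $k$ [9], and it can be $\tilde\Omega(n^{1/7})$, where $n=|V|$ [5]. Cheriyan, Karloff and Rabani [4] found that $C(G)$ is nevertheless bounded by a function of $F(G)$ alone when all capacities are at least 1. They proved $C(G)\le108F(G)^3$, and showed that no such function exists without an assumption on the capacities. Gupta [7] proved $C(G)=O(F(G)^2)$, which as far as we know has remained the best bound of this kind. Bodwin and Samborska [3] proved $C(G)\le F(G)^{3/2}n^{o(1)}$. We take the exponent below $3/2$ and remove the dependence on $n$.

**Theorem 1** *There is a randomized algorithm, running in expected polynomial time, that takes a network $G$ with $c(e)\ge1$ for all arcs $e$ and finds a multicut $M$ with $c(M)=O(F(G)^{1.486})$.*

For arbitrary capacities this has the following consequence. It improves the ratio $\|x\|^{1/2}n^{o(1)}$ of [3], where $\|x\|=\sum_e x(e)$.

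**Theorem 2** *There is a randomized algorithm, running in expected polynomial time, that takes any network and any fractional multicut $x$ and finds a multicut $M$ with $c(M)=O(\|x\|^{0.486})\sum_e c(e)x(e)$.*

One step of the proof may be useful elsewhere.

**Theorem 3** *For every fixed $\epsilon>0$ there is a randomized algorithm, running in expected polynomial time, that takes a network $G$ with $c(e)\ge1$ for all arcs $e$ and finds a fractional multicut of cost $O(F(G)^{1+\epsilon})$ that is nonzero on only $O(F(G)^{2+\epsilon})$ arcs.*

The proof of Theorem 1 has three parts. Informally, a pair of vertices is *narrow* if it has many small disjoint cuts, and *wide* otherwise. Narrow pairs can be separated all at once by deleting a random, strongly correlated subset of a topological order (Section 3.1). For wide pairs, a second-moment count improves the analysis of [3] (Section 3.2). Together these beat the exponent $3/2$, but only when the graph is small relative to its flow value. The third part moves the fractional solution onto a small set of vertices, so that this condition holds (Section 3.4).

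We close the introduction with the work on which we build. In terms of $n$, the ratio $C(G)/F(G)$ was bounded by $O(\sqrt{n\log(k+1)})$ in [4], by $O(\sqrt n)$ in [7], by $\tilde O(n^{11/23})$ by Agarwal, Alon and Charikar [1], and by $n^{1/3+o(1)}$ in [3]. As [3] points out, bounds in terms of $\|x\|$ imply bounds in terms of $n$, while no converse was known.

Our starting point is [3], from which we take four ideas:

- the reduction to unit vertex costs and lengths;
- the use of random level cuts of random commodities to bound the total rise along any surviving path;
- the alternative between finding many disjoint paths and finding a cheaper fractional cut;
- the counting of triangles formed by such paths.

The case $\sigma=1$ of our Lemma 10 essentially recovers their bound. The count also resembles Wolff's hairbrush argument [12]. The random weights of Section 3.1 form a multiplicative cascade in the sense of Mandelbrot [8].

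## 2 Preliminaries

Until Section 3.6 we study a vertex problem. Let $H$ be a digraph whose vertex set $V$ has at most $n$ elements. A set $D\subseteq V$ *separates* $(s,t)$ if $H-D$ has no $s\to t$ path; deleting $s$ or $t$ is allowed. A pair is *$L$-far* if every $s\to t$ path has at least $L$ vertices. An *$L$-cut* is a set that separates all $L$-far pairs. Put $W=n/L$. Our goal is an $L$-cut of size $O(W^{1.486})$.

Since $n$ is only an upper bound, we may assume that $W$ exceeds any given constant. We write $\lg$ for $\log_2$. "Find" means find in expected polynomial time, with a guarantee that always holds.

**Weights.** Let $y:V\to\mathbb Z_{\ge0}$. Form a digraph $H_y$ on $y(V)$ vertices as follows. Replace each $v$ by a path of $y(v)$ copies. For $u\ne v$, join the last copy of $u$ to the first copy of $v$ whenever $H$ has a $u\to v$ path whose interior has weight zero. Given a $T$-cut of $H_y$, delete from $H$ every vertex that has a copy in the cut. This separates every pair all of whose paths have weight at least $T$, because any such path lifts to a path of $H_y$ whose ends are $T$-far.

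The first lemma is a weak form of Seymour's region-growing bound [10].

**Lemma 4** *Given positive integer vertex weights $w$ of polynomial size and an integer $\Delta\ge1$, we can find a set $D$ of size $O\big(\frac{w(V)}{\Delta}\lg^2(2+\frac{w(V)}\Delta)\big)$ with the following property. If $u,v$ lie in one strong component of $H-D$, then $H$ has a $u\to v$ path of weight at most $\Delta$, not counting $u$.*

**Proof.** By passing to $H_w$ we may assume $w\equiv1$ and $n=w(V)$. If $\Delta<8$, take $D=V$. Otherwise repeat the following while some strong component $C$ has vertices $u,v$ at distance more than $\Delta$ within $C$.

The out-ball of $u$ and the in-ball of $v$ of radius $\lfloor\Delta/2\rfloor$ in $C$ are disjoint, so one of them has at most $|C|/2$ vertices. At radius $\lfloor\Delta/4\rfloor$ this ball already has more than $\Delta/4$ vertices. Hence at some radius in between, its outermost layer is an $O(\lg(4n/\Delta)/\Delta)$ fraction of it. Delete that layer and charge the vertices of the ball equally.

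A charged vertex is deleted or has its component halved. Components with at most $\Delta$ vertices are never processed, so each vertex is charged $O(\lg(2+n/\Delta))$ times. ∎

**Gauges.** A *gauge* of height $\ell$ is a set $X\subseteq V$ with a function $f:V\to\{0,\dots,\ell\}$ such that $f(v)\le f(u)+\mathbf 1[v\in X]$ for every arc $(u,v)$. It remains a gauge in every subgraph. Its *levels* are the disjoint sets $\{v\in X:f(v)=r\}$, for $1\le r\le\ell$. A path from $u$ to $v$ meets level $r$ whenever $f(u)<r\le f(v)$, namely at its first vertex with $f\ge r$.

Suppose every $s\to t$ path has at least $\ell$ vertices in $X$. Let $f(v)$ be the least number of vertices of $X$ on an $s\to v$ path, truncated at $\ell$. We call $(X,f)$ a gauge *for* $(s,t)$. Every $s\to t$ path meets all its levels, and the first visits occur in order.

We work with families of gauges $(X_i,f_i)$ and call the indices $i$ *classes*. The case $\tau=1$ of the next lemma is essentially from [3].

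**Lemma 5** *Given $N$ gauges with $|X_i|\le Z$, a real $B>0$ and an integer $1\le\tau\le n$, we can find a set $D$ of size $O(NZ\lg(2n/\tau)/B)$ such that, whenever $u$ reaches $v$ in $H-D$,*
$$\sum_i\big(f_i(v)-f_i(u)-2(\tau-1)\big)_+\le B .$$

**Proof.** Delete each level of each gauge independently with probability $\min\{1,2\ln(2n/\tau)/B\}$. Call $(u,v)$ heavy if $\sum_i(f_i(v)-f_i(u))_+>B$. A heavy pair stays connected with probability at most $(\tau/2n)^2$. So with probability at least $1/4$, the size bound holds and fewer than $\tau^2$ heavy pairs stay connected. Repeat until this happens.

A surviving path whose ends violate the inequality has at least $2\tau$ vertices. Its first $\tau$ and last $\tau$ vertices then form $\tau^2$ connected heavy pairs, which is impossible. ∎

We say that *rises are bounded by $B$* in a digraph if the inequality holds there with $\tau=1$.

**Checkpoints.** A *chain* is a sequence of distinct vertices that occur in this order on a path. We use the standard two-hop shortcutting of a sequence [2]. Put the positions of the chain that are divisible by $\tau$ into a balanced binary search tree. The *checkpoints* of a vertex, at resolution $\tau$, are the vertices met in a search for its position.

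In a chain of $b\ge\tau$ vertices, each vertex has at most $\lg(b/\tau)+1$ checkpoints. Two vertices at least $\tau-1$ positions apart have a common checkpoint between them, possibly one of the two. The resolution is 1 unless we say otherwise, and we put $\kappa=\lg n+1$.

**Lemma 6** *Suppose rises are bounded by $B$. Fix a chain $P$, a vertex $z$ and a real $t>0$. At most $2\kappa B/t$ classes $i$ have a vertex $u\in P$ such that $u$ reaches $z$, $f_i(z)-f_i(u)\ge t$, and $f_i(p)-f_i(u)\le t/2$ for all checkpoints $p$ of $u$ that follow $u$.*

**Proof.** Let $u^*$ be the last vertex of $P$ that reaches $z$. Given $i$ and $u$, let $p$ be a common checkpoint between $u$ and $u^*$. Then $p$ reaches $z$ and $f_i(z)-f_i(p)\ge t/2$. Each of the at most $\kappa$ checkpoints of $u^*$ serves in this way for at most $2B/t$ classes. ∎

**Lines and crossings.** A *line* of class $i$ is a chain along which $f_i$ strictly increases. Consider $q$ lines of $b$ vertices each, where lines of the same class are disjoint, and put
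$$g=\lceil qb/(2n)\rceil .$$
At each vertex, arrange the lines through it in groups of exactly $g$, leaving fewer than $g$ over. The number $E_0$ of incidences $(P,u)$ that lie in groups satisfies $qb/2\le E_0\le qb$. A *crossing* is a triple $(P,u,Q)$ with $P$ and $Q$ in the same group at $u$; we allow $P=Q$. There are $E_0g$ crossings.

Suppose we *forbid* at most $g/8$ classes at each incidence. A crossing $(P,u,Q)$ is *clean* if the class of $Q$ is not forbidden at $(P,u)$ and the class of $P$ is not forbidden at $(Q,u)$. The lines of a group have distinct classes, so at least $\frac34E_0g$ crossings are clean.

## 3 Algorithms and bounds

### 3.1 Narrow pairs

Define
$$\chi(z)=\max_{0\le\eta\le1}\left(\eta z-\eta^2/210\right).$$

**Lemma 7** *Let $u:[0,z]\to(0,1)$ be a step function. Place red and blue points in $[0,z]$ by independent Poisson processes of intensities $\alpha=u^{-4}$ and $\beta=(1-u)^{-4}$. The probability that no red point precedes a blue point is at most $e^{-\chi(z)}$.*

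**Proof.** Let $e^{-A(s)}$ be the probability that no red point precedes a blue point in $[0,s]$. Conditioned on this event, let $r(s)=1-e^{-Y(s)}$ be the probability that $[0,s]$ contains a red point. Then $A'=\beta r$. Since $e^{-A-Y}$ is the probability of no red point, $Y'=\alpha-\beta r$. Also $A(0)=Y(0)=0$.

Fix $0<\eta<1$. For $0\le t\le1$ put
$$a(t)=\eta(1-t)^5,\qquad \rho(t)=\frac{\eta t^5}{1-a(t)} .$$
Since $1-a$ is positive and concave, $t/(1-a(t))$ is increasing. So $\rho$ increases strictly from $0$ to $\eta$. Regard $a$ as a function of $Y$ through the equation $\rho(t)=1-e^{-Y}$, with $a=0$ once $1-e^{-Y}\ge\eta$. Let $\psi(Y)$ be the integral of this function from $0$ to $Y$. Then
$$(A+\psi(Y))'=a\alpha+(1-a)r\beta .$$
If $r\ge\eta$, this equals $r\beta\ge\eta$. Otherwise it equals $\eta\big((1-t)^5u^{-4}+t^5(1-u)^{-4}\big)$, which is at least $\eta$ by Hölder's inequality. Hence $A(z)\ge\eta z-\psi(\infty)$.

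Because $1-t^5-(1-t)^5=5t(1-t)(1-t+t^2)\ge\frac{15}4t(1-t)$, we have
$$-\ln(1-\rho)\le\frac{\rho}{1-\rho}=\frac{\eta t^5}{1-\eta t^5-\eta(1-t)^5}\le\frac{4\eta t^4}{15(1-t)} .$$
Integration by parts now gives
$$\psi(\infty)=\int_0^1-\ln(1-\rho(t))\cdot5\eta(1-t)^4\,dt\le\frac{4\eta^2}3\int_0^1t^4(1-t)^3\,dt=\frac{\eta^2}{210}.$$
Take the supremum over $\eta$. ∎

Let $\xi$ be the random variable that equals $256^j$ with probability $\frac{179}{180}\cdot180^{-j}$, for $j=0,1,2,\dots$. We need two facts about it:
$$\mathbb E\,\xi^{1/4}=\frac{179}{176}<2^{1/41},\qquad\qquad \mathbb E\,e^{-\chi(\xi z)}\le e^{-z}\quad(z\ge0).\tag{1}$$
The first is a geometric series. The second follows by telescoping from the inequality $\frac{179}{180}e^{-\chi(z)}\le e^{-z}-\frac1{180}e^{-256z}$, which is equivalent to
$$179\big(e^{z-\chi(z)}-1\big)\le1-e^{-255z}.$$

To check this, note that the left side is constant for $z\ge1/105$. So let $z=\zeta/105$ with $0\le\zeta\le1$. Then $z-\chi(z)=\zeta(2-\zeta)/210$, and the left side is at most $\frac{179}{209}\zeta(2-\zeta)$. The inequality $v/(1-e^{-v})\le1+v/2+v^2/12$, applied with $v=2.4\zeta$, shows that the right side is at least $2.4\zeta/(1+1.2\zeta+0.48\zeta^2)$. Finally, $(2-\zeta)(1+1.2\zeta+0.48\zeta^2)$ attains its maximum $49/18$ at $\zeta=5/6$, and $49/18<2.4\cdot209/179$. This proves (1).

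Now take an ordered complete binary tree in which every leaf carries at most one of the *letters* $1,\dots,K$. Give each node, including each leaf, an independent copy of $\xi$. For a leaf $v$ below a node $I$, let $\Phi_I(v)$ be the product of these variables on the tree path from $I$ to $v$, both ends included.

Let $J$ be a nonempty interval of letters. A *climb* of $J$ in $I$ is a left-to-right sequence of leaves below $I$ that carry the letters of $J$ in increasing order. It is *$\theta$-live* if $\Phi_I<\theta$ at all its leaves. If the letter $r$ occurs $n_r$ times below $I$, put
$$\operatorname{cap}(I,J)=\sum_{r\in J}n_r^{-4}.$$

**Lemma 8** *For all $I$, $J$ and $\theta>0$, the probability that $J$ has a $\theta$-live climb in $I$ is at most $\exp\big(-\operatorname{cap}(I,J)/(180\theta)\big)$.*

**Proof.** If some $n_r=0$ there is no climb, so assume the capacity is finite. We use induction on the height of $I$.

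At a leaf the capacity is 1. The probability is 0 for $\theta\le1$. For $256^{j-1}<\theta\le256^j$ with $j\ge1$, it is $1-180^{-j}\le e^{-1/(180\theta)}$.

At an inner node, put $z=\operatorname{cap}(I,J)/(180\theta)$ and condition on the value $\xi$ at $I$. Below, "live" in a child means $(\theta/\xi)$-live. Let $a_r$ and $b_r$ be the numbers of occurrences of $r$ in the left and right child, each increased by a small $\delta>0$. Put
$$z_r=\frac{\xi(a_r+b_r)^{-4}}{180\theta},\qquad u_r=\frac{a_r}{a_r+b_r}.$$

Let $r_1$ be the least $r\in J$ such that $J\cap[1,r]$ has no live climb in the left child, or $\infty$ if there is none. Let $r_2$ be the greatest $r\in J$ such that $J\cap[r,K]$ has no live climb in the right child, or $-\infty$ if there is none. A $\theta$-live climb of $J$ in $I$ forces $r_1>r_2$. The variables $r_1,r_2$ are independent, and by induction, for $r\in J$,
$$\Pr[r_1>r]\le\exp\Big(-\sum_{j\in J,\,j\le r}z_ju_j^{-4}\Big),\qquad \Pr[r_2<r]\le\exp\Big(-\sum_{j\in J,\,j\ge r}z_j(1-u_j)^{-4}\Big).$$

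Lay intervals of lengths $z_r$, $r\in J$, end to end, and run the processes of Lemma 7 with $u=u_r$ on interval $r$. Then $r_1$ is stochastically at most the index of the first interval with a red point. Likewise $r_2$ is stochastically at least the index of the last interval with a blue point. Hence $\Pr[r_1>r_2]\le e^{-\chi(\sum z_r)}$, which tends to $e^{-\chi(\xi z)}$ as $\delta\to0$. Average over $\xi$ and apply (1). ∎

**Lemma 9** *Let $K\ge1$ and $\ell\ge2K$ be integers. Given a set of pairs, each with a gauge of height $\ell$ and $|X|\le\sigma\ell$, we can find a set that separates all of them and has size*
$$O\big((Kn/\ell)\lg^2n+\sigma n^{42/41}K^{-1/4}\lg n\big).$$

**Proof.** Delete the set given by Lemma 4 for $w\equiv1$ and $\Delta=\lfloor\ell/K\rfloor-1$. Place the remaining strong components, in topological order, at the leaves of a tree of depth $\lceil\lg n\rceil$. Put $\theta=K/(180(2\sigma)^4)$ and delete every component with $\Phi_{\rm root}\ge\theta$. By (1) and Markov's inequality for $\Phi_{\rm root}^{1/4}$, a given vertex is deleted with probability $O(n^{1/41}\sigma K^{-1/4})$.

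Consider one of the pairs. Since $\Delta+1\ge\ell/(2K)$, averaging gives $K$ levels of its gauge, spaced $\Delta+1$ apart, of total size at most $2\sigma K$. A strong component meets at most one of them. Give it the letter $r$ if it meets the $r$th. By convexity, the capacity of $[1,K]$ at the root is at least $K/(2\sigma)^4$. A surviving path for the pair yields a $\theta$-live climb, so by Lemma 8 the pair survives with probability at most $1/e$.

Take the union of $\lceil2\ln n\rceil+2$ independent trials. With constant probability all pairs are separated and the size bound holds. Otherwise start again. ∎

### 3.2 Wide pairs

**Lemma 10** *Suppose rises are bounded by $B$. Consider $q\ge1$ lines of $b$ vertices each, with $qb/n\le B$, where every class that occurs has exactly $\sigma$ lines and these are disjoint. Suppose each line $Q$, of class $i$ say, has a set $Z(Q)$ of $\sigma b$ vertices such that every $u\in Q$ reaches every $z\in Z(Q)$ and $f_i(z)-f_i(u)\ge b$. Then*
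$$g=\Big\lceil\frac{qb}{2n}\Big\rceil=O\Big(\kappa\cdot\frac Bb\cdot\Big(\frac nb\Big)^{1/2}\sigma^{-1/4}\Big).$$

**Proof.** Put $\lambda=16\kappa B/g$. Since $B\ge b\ge1$, we have $g\le2B$, so $\lambda\ge1$. If $\lambda>b/2$, the claim follows from $\sigma\le n/b$. Assume $\lambda\le b/2$.

Forbid class $i$ at $(P,u)$ if, for some checkpoint $p$ of $u$ on $P$, either

- $u$ reaches $p$ and $f_i(p)-f_i(u)>\lambda$, or
- $p$ reaches $u$ and $f_i(u)-f_i(p)>\lambda$.

This forbids at most $2\kappa B/\lambda=g/8$ classes.

We first show that two lines $P,Q$ have at most $3\lambda$ clean crossings. Suppose they cross cleanly at $u$ and $v$, with $u$ before $v$ on $Q$. Let $p$ be a common checkpoint between $u$ and $v$ on $P$. Then $u$ reaches $p$ and $p$ reaches $v$. (If $v$ precedes $u$ on $P$, this holds because all three vertices lie on a closed walk.) So the gauge of $Q$ rises by at most $2\lambda$ from $u$ to $v$, and $u,v$ are at most $2\lambda$ positions apart on $Q$.

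Let $\nu(P,i,z)$ be the number of clean crossings $(P,u,Q)$ with $Q$ of class $i$ and $z\in Z(Q)$. Then
$$\sum\nu\ge\tfrac38\,qbg\cdot\sigma b .$$
By Lemma 6 with $t=b$, at most $qn\cdot2\kappa B/b$ of the numbers $\nu$ are nonzero.

Next, $\sum\nu^2$ is at most $\sigma b$ times the number of ordered pairs of clean crossings $(P,u,Q)$, $(P,v,Q')$ in which $Q$ and $Q'$ have the same class. Put $t=2\lambda\sqrt\sigma$. At most $3t\cdot qbg$ such pairs have $u$ and $v$ fewer than $t$ positions apart on $P$.

For the other pairs, assume at the price of a factor 2 that $u$ precedes $v$. Choose $Q$ in $q$ ways, and then $v$, which determines $Q'$, in $\sigma b$ ways. Lemma 6, applied to the chain $Q$ and the vertex $v$, leaves at most $2\kappa B/t$ choices for the class of $P$. The class and $v$ determine $P$. There are then at most $3\lambda$ choices for $u$. So these pairs number $O(q\sigma b\kappa B\lambda/t)=O(qbg\lambda\sqrt\sigma)$.

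The Cauchy–Schwarz inequality gives
$$(qbg\cdot\sigma b)^2=O\Big(\frac{qn\kappa B}b\cdot\sigma b\cdot qbg\lambda\sqrt\sigma\Big).$$
Substituting $\lambda=16\kappa B/g$ yields $g^2\sqrt\sigma=O(\kappa^2B^2n/b^3)$. ∎

### 3.3 A bound that depends on the number of vertices

**Lemma 11** *For every $1\le K\le W^{1/2}$ we can find an $L$-cut of size $n^{o(1)}\big(KW+n^{42/41}W^2K^{-17/4}\big)$.*

**Proof.** Put
$$h=\lceil\sqrt{\lg n}\,\rceil,\qquad R=2^h,\qquad K'=32^hK,\qquad m=W^2/K^4 .$$
If $L<K'$, return $V$. Otherwise let $\ell_0$ be the largest power of two not exceeding $L/4^h$, and let $\ell_j=4^j\ell_0$. Then $\ell_0\ge2\lceil K\rceil$ and $n/\ell_0\le2\cdot4^hW$.

Call $(s,t)$ *$j$-narrow* in a subgraph $H'$ if $s$ reaches $t$ in $H'$ and some set $X$ with $|X|<R^j\ell_j$ contains at least $\ell_j$ vertices of every $s\to t$ path of $H'$. No pair is 0-narrow. Every connected $L$-far pair is $h$-narrow, as $X=V$ shows.

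A smallest such $X$ can be computed in polynomial time (compare [11]). Minimize $\sum_v(p_v^+-p_v^-)$ subject to $0\le p_v^+-p_v^-\le1$, to $p_v^-\le p_u^+$ for all arcs $(u,v)$, and to $p_t^+-p_s^-\ge\ell_j$. This system is totally unimodular.

The following procedure deletes vertices until all pairs that are $j$-narrow in $H'$ are separated. We run $\mathrm{Cut}(h,H)$.

> **Cut**$(j,H')$
>
> If $j=0$, stop. Otherwise put $b=\ell_{j-1}$ and $\sigma=R^{j-1}$.
>
> For each $j$-narrow pair $(s_i,t_i)$, fix a gauge $(X_i,f_i)$ of height $4b$ with $|X_i|<4R\sigma b$.
>
> If $\sigma<m$, apply Lemma 9 with parameters $\lceil K\rceil$ and $R\sigma$, and stop.
>
> While the number $N$ of these pairs that are still connected is positive:
>
> 1. Apply Lemma 5 to their gauges, with $\tau=1$ and $B=4NR\sigma b/(K'W)$. Delete the resulting set, leaving $H_1$.
> 2. Run $\mathrm{Cut}(j-1,H_1)$, leaving $H_2$.
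> 3. Run $\mathrm{Cut}(j-1,H_2)$.

Step 2 has the following effect.

**Claim.** *If $u$ reaches $t_i$ in $H_2$ and $f_i(u)\le2b$, then in $H_1$ the vertex $u$ reaches at least $\sigma b$ vertices $z$ with $f_i(z)>3b$.*

To see this, take a vertex $v$ with $f_i(v)=3b$ on a $u\to t_i$ path of $H_2$. Every $v\to t_i$ path of $H_1$ contains at least $b$ of the vertices $z$ in question. The pair $(v,t_i)$ survived step 2, so it is not $(j-1)$-narrow in $H_1$. The claim follows.

We now show that each iteration at least halves $N$. Suppose $N'\ge1$ pairs survive step 3. Such a pair is not $(j-1)$-narrow in $H_2$, and we build $\sigma$ disjoint lines for it, of $b$ vertices each. While there are fewer than $\sigma$, some $s_i\to t_i$ path of $H_2$ has fewer than $b$ vertices on them. At least $b$ of its first visits to the levels $1,\dots,2b$ are therefore unused, and $b$ of these form the next line $Q$. The Claim, applied to the last vertex of $Q$, supplies $Z(Q)$.

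There are $q=N'\sigma$ lines, and $qb/n\le B$ because $K'\le L$. Lemma 10, applied in $H_1$, gives
$$\frac{N'}N=O\Big(\frac{\kappa R\,(n/b)^{3/2}}{K'W\sigma^{1/4}}\Big)=O\Big(\kappa\,16^h\,\frac{W^{1/2}}{K'm^{1/4}}\Big)=O(\kappa2^{-h}).$$
This is less than $1/2$, as $n$ is large.

Each call therefore makes $O(\lg n)$ iterations. The whole recursion has $(O(\lg n))^h=n^{o(1)}$ calls and iterations. Step 1 deletes $O(K'W\lg n)$ vertices. Each use of Lemma 9 deletes $n^{o(1)}(KW+mn^{42/41}K^{-1/4})$ vertices. The bound follows. ∎

### 3.4 Concentrating the lengths

A *demand* is a pair $(s_i,S_i)$ of a vertex and a set of vertices. Its *routes* are the paths from $s_i$ to $S_i$ that meet $S_i$ only in their last vertex. Let $V_i$ be the set of vertices on its routes.

Call a family of $N$ demands *$\varphi$-sparse* if the following holds for every chain $P$. One can forbid at most $N/W^{1.1}$ indices at each vertex of $P$ so that at most $\varphi N$ indices $i$ have a vertex of $P\cap V_i$ at which $i$ is not forbidden. Every family is 1-sparse.

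In this subsection, all $o(1)$ terms tend to zero as $W\to\infty$, uniformly in $n$.

**Lemma 12** *Let $\ell$ be a power of two, let $W=n/\ell$ be sufficiently large, and let $1/W\le\varphi\le1$. There is a positive integer $T\le\varphi W^{1+o(1)}$, depending only on $n,\ell,\varphi$, with the following property. Given a $\varphi$-sparse family of demands whose routes all have at least $\ell$ vertices, we can find $y:V\to\mathbb Z_{\ge0}$ with $y(V)\le TW^{1+o(1)}$ such that, for at least half of the demands, every route has weight at least $T$.*

**Proof.** Put $h=\lceil\sqrt{\lg W}\,\rceil$, $R=2^h$ and $\Gamma=64h4^h$. As $W$ is large, $\Gamma\le W^{0.1}$. Let $T$ be the least power of two greater than $\varphi\Gamma W$. If $\ell<4096^hT$, take $y\equiv1$ and use $\ell$ in place of $T$. Otherwise $\lambda_0=\ell/(4096^hT)$ is a positive integer.

The algorithm has $h$ stages, and each stage may discard some of the $N$ demands. In stage $r=1,\dots,h$, put
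$$b=\ell/4^r,\qquad\lambda=1024^{r-1}\lambda_0,\qquad\tau=1024\lambda,\qquad\mu=R^{h-r}.$$
Thus $b/\tau=4096^{h-r}T$. At the start of the stage, each remaining demand has a set $X_i$ with
$$|X_i|\le4R\mu b\qquad\text{and}\qquad|\pi\cap X_i|+\lambda y(\pi)\ge4b\ \text{ for all its routes }\pi.\tag{2}$$
Initially $X_i=V$ and $y=0$.

Let $f_i(v)$ be the minimum of $|\pi\cap X_i|+\lambda y(\pi)$ over all $s_i\to v$ paths $\pi$, truncated at $4b$. On the subgraph induced by $\{v:y(v)=0\}$, the pair $(X_i,f_i)$ is a gauge. Put $\kappa'=\lg(b/\tau)+1=O(\lg W)$. The stage has three steps.

1. Apply Lemma 5 in that subgraph, with $\lambda$ as its integer parameter and $B=\lambda N\mu/(\kappa'\Gamma W)$. Obtain $y'$ from $y$ by adding 1 on the resulting set.
2. For each power of two $\Delta$ in $[\tau/2,b]$, apply Lemma 4 to $H$ with $w=1+\lambda y$, obtaining $D_\Delta$. Add $512\Delta/\tau$ to $y'$ on $D_\Delta$.
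3. For each remaining demand, start with $X_i'=\emptyset$. While some route $\pi$ has $|\pi\cap X_i'|+\tau y'(\pi)<b$, choose $b$ vertices of $\pi$ outside $X_i'$ along which $f_i$ strictly increases. Call them a line and add them to $X_i'$. On reaching $\mu$ lines, stop and discard the demand.

The route in step 3 is found by a shortest-path computation. It does contain a line, for the following reason. The running maximum of $f_i$ along $\pi$ goes from 0, before the first vertex, to $4b$. Vertices with $y>0$ raise it by at most $2\lambda y(\pi)<b$ in total, and any other vertex raises it by at most 1. So more than $3b$ vertices raise it, and fewer than $b$ of these lie in $X_i'$.

For the demands that are kept, $X_i'$ and $y'$ satisfy (2) for the next stage. In the last stage $\mu=1$. So a kept demand has $X_i'=\emptyset$, and all its routes have weight at least $b/\tau=T$.

We next bound the weight. We have $n/\lambda\le4096^hTW=TW^{1+o(1)}$. Step 1 adds $O(R\kappa'\Gamma W(b/\lambda)\lg W)=TW^{1+o(1)}$. As long as $y(V)\le W^3$, step 2 adds $O(\lg^3W)(n/\lambda+y(V))$. Since $(\lg W)^{O(h)}=W^{o(1)}$, it follows by induction that $y(V)\le TW^{1+o(1)}$ throughout.

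It remains to show that a stage discards at most $N/(2h)$ demands. Suppose it discards more. Form the crossings among the $q$ lines of the discarded demands. Then
$$g\ge\frac{N\mu b}{4hn}\ge\frac{16N\mu}{\Gamma W}.\tag{3}$$
From here on, "weight" refers to $y'$. The weight between two vertices of a line is that of the subpath of its route between them, ends included.

*Steep classes.* Call class $i$ *steep* on a $u\to v$ path of weight $\omega$ if $f_i(v)-f_i(u)>6\lambda(\omega+1)$. The path has at most $\omega+1$ maximal pieces of weight zero. The arcs outside these pieces raise $f_i$ by at most $3\lambda\omega$ in total. Applying the guarantee of step 1 to each piece gives
$$\sum_i\big(f_i(v)-f_i(u)-5\lambda(\omega+1)\big)_+\le B(\omega+1).$$
So at most $B/\lambda$ classes are steep on any one path.

At $(P,u)$, forbid every class that is steep on the route of $P$ between $u$ and one of its checkpoints at resolution $\tau$. Also forbid the indices that $\varphi$-sparseness supplies for the chain $P$. By (3), this makes at most $\kappa'B/\lambda+N/W^{1.1}\le g/8$ classes.

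*Crowded incidences.* Call $(P,u)$ *crowded* if the position of $u$ lies in an interval $[a,a']$, $a<a'$, of positions of $P$ whose weight exceeds $64(a'-a)/\tau$. A minimal family of such intervals covering the crowded positions covers no position three times. The route has weight less than $b/\tau$, so $\sum(a'-a)<b/32$ over this family. Hence $P$ has fewer than $b/16$ crowded positions.

Call a crossing *good* if it is clean and neither of its incidences is crowded. There are at most $qb/16\le E_0/8$ crowded incidences. So there are at least $E_0g/2\ge qbg/4$ good crossings.

*Two lines have at most $4\tau$ good crossings.* Let $P$ and $Q$ have good crossings at $u$ and $v$, which are $t_P$ positions apart on $P$ and $t_Q$ positions apart on $Q$. It suffices to show that $\min\{t_P,t_Q\}<\tau$. Suppose not. By symmetry assume $\tau\le t_P\le t_Q$, with $u$ before $v$ on $P$. Let $i$ be the class of $Q$.

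If $u$ also precedes $v$ on $Q$, split the route of $P$ at a common checkpoint between them. Class $i$ is steep on neither part, so
$$t_Q\le f_i(v)-f_i(u)\le12\lambda(64t_P/\tau+1)\le780\lambda t_P/\tau<t_P,$$
a contradiction.

If $v$ precedes $u$ on $Q$, the two subpaths form a closed walk of weight at most $128t_Q/\tau$. Choose a power of two $\Delta$ with $t_Q/2\le\Delta<t_Q$. Every vertex of $D_\Delta$ has weight at least $256t_Q/\tau$, so the walk avoids $D_\Delta$. Lemma 4 then gives $f_i(u)-f_i(v)\le\Delta<t_Q$, again a contradiction.

*Conclusion.* Some line $P$ is the first line of at least $bg/4$ good crossings $(P,u,Q)$. Each class has $\mu$ lines. So by (3), the lines $Q$ belong to at least
$$\frac{bg}{16\tau\mu}\ge\frac{TN}{\Gamma W}>\varphi N$$
classes. Each such class $i$ has a vertex of $P\cap V_i$ at which it is not forbidden. This contradicts $\varphi$-sparseness. ∎

**Corollary 13** *Let $W=n/L$. We can find a positive integer $T\le W^{1+o(1)}$ and $y:V\to\mathbb Z_{\ge0}$ with $y(V)\le TW^{1+o(1)}$ such that every path whose ends are $L$-far has weight at least $T$.*

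**Proof.** If $L\le W$, take $y\equiv1$ and $T=L$. Otherwise let $\ell$ be the power of two in $(L/4,L/2]$, and regard each $\ell$-far pair $(u,v)$ as a demand $(u,\{v\})$. Apply Lemma 12 with $\varphi=1$ repeatedly to the demands that still have a route of weight less than $T$, and add up the weight functions. After $O(\lg W)$ applications, fewer than $\lfloor L/4\rfloor^2$ of the at most $n^2$ demands are left.

Consider a path whose ends are $L$-far. Its first $\lfloor L/4\rfloor$ and last $\lfloor L/4\rfloor$ vertices form $\lfloor L/4\rfloor^2$ pairs, all of them $\ell$-far. One of these is not among the demands left, so the path has weight at least $T$. ∎

### 3.5 Removing the dependence on the number of vertices

**Lemma 14** *We can find an $L$-cut of size $O(W^{1.486})$.*

**Proof.** Apply Corollary 13 and pass to $H_y$. This replaces $W$ by $W^{1+o(1)}$ and lets us assume $n\le W^3$. From now on $n^{o(1)}=W^{o(1)}$.

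Run the procedure of Lemma 11 with $K=W^{500/1029}$, so that $m=W^{58/1029}$. Make one change. When $\sigma<m$, do not use Lemma 9. Instead run the while loop, with step 3 replaced by the step described next.

Let $N'$ of the $N$ pairs be connected in $H_2$. If $N'\le N/2$, do nothing. Otherwise associate with each of them the demand $(s_i,S_i)$ in $H_2$, where
$$S_i=\{v:\ f_i(v)\ge b\text{ and }v\text{ reaches }t_i\text{ in }H_2\}.$$
Every route has at least $b$ vertices, and every $s_i\to t_i$ path of $H_2$ begins with a route. Every $u\in V_i$ reaches $t_i$ in $H_2$ and has $f_i(u)\le b$.

We check that this family is sparse. Let $P$ be a chain. At $u\in P$, forbid $i$ if $f_i(p)-f_i(u)>b/2$ for some checkpoint $p$ of $u$ that follows $u$. The number of indices forbidden at $u$ is at most
$$\frac{2\kappa B}b\le\frac{Nm}{KW}\,W^{o(1)}\le\frac{N'}{(n/b)^{1.1}} .$$
Suppose $i$ is not forbidden at some $u\in P\cap V_i$. By the Claim in Lemma 11, $u$ reaches in $H_1$ at least $\sigma b$ vertices $z$ with $f_i(z)-f_i(u)\ge b$. By Lemma 6, each $z$ arises in this way for at most $2\kappa B/b$ indices. So the number of such indices $i$ is at most
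$$\frac n{\sigma b}\cdot\frac{2\kappa B}b\le\frac{N'}K\,W^{o(1)} .$$

Thus Lemma 12 applies in $H_2$, with $\ell=b$ and $\varphi=W^{o(1)}/K$. It gives $T\le W^{1+o(1)}/K$ and weights $y$ with $y(V)\le TW^{1+o(1)}\le W^{2+o(1)}/K$. Use Lemma 11, with the same $K$, to find a $T$-cut of $(H_2)_y$, and delete the corresponding vertices of $H_2$. This separates at least half of the $N'$ pairs. The number of vertices deleted is at most
$$W^{o(1)}\Big(KW+(W^2/K)^{42/41}\,W^2K^{-17/4}\Big)=KW^{1+o(1)},$$
because the two terms are equal when $K^{1029}=W^{500}$.

Every iteration still at least halves $N$, so there are $W^{o(1)}$ iterations in the whole recursion. The cut has size $W^{1+500/1029+o(1)}$, and $500/1029<0.486$. ∎

### 3.6 The proofs of the theorems

We return to networks and restate the main result.

**Theorem 1** *There is a randomized algorithm, running in expected polynomial time, that takes a network $G$ with $c(e)\ge1$ for all arcs $e$ and finds a multicut $M$ with $c(M)=O(F(G)^{1.486})$.*

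**Proof of Theorems 1 and 3.** Compute an optimal fractional multicut $x$, of cost $F=F(G)$. If $F=0$ there is nothing to do. Otherwise $F\ge1$. Put $L=|E|$ and $w(e)=\lfloor2Lx(e)\rfloor$. Every $s_i\to t_i$ path, and hence every such walk, has $w$-weight at least $L$.

Suppose first that $F\ge(k+|E|)^3$. The union of minimum cuts for the $k$ commodities has capacity at most $kF\le F^{4/3}$. Also, $w/L$ is a fractional multicut of cost at most $2F$ on at most $F$ arcs. Both theorems hold in this case, so assume that $F$ is polynomially bounded.

Let $U=\lceil\gamma F^3\rceil$ for a large constant $\gamma$. Build a digraph $H$ with $\min\{\lceil c(e)\rceil,U\}$ vertices for each arc $e$, called its *representatives*, each of weight $w(e)$. Join every representative of $e$ to every representative of $e'$ whenever the head of $e$ is the tail of $e'$. Since $\lceil c(e)\rceil\le2c(e)$, the total weight is at most $4LF$. So $H_w$ is an instance of polynomial size with $W=O(F)$.

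An $s_i\to t_i$ path of $G$, with any choice of representatives, gives a path of $H$. Every path of $H$ with the same two ends projects to an $s_i\to t_i$ walk, and so has weight at least $L$.

For Theorem 1, apply Lemma 14 to $H_w$. This gives a set $D$ of $O(F^{1.486})$ vertices of $H$ that meets all the paths just described. Let $M$ consist of the arcs all of whose representatives lie in $D$. Then $M$ is a multicut. Since $|D|<U$, every arc $e\in M$ has $\lceil c(e)\rceil$ representatives. Hence $c(M)\le|D|$.

For Theorem 3, apply Corollary 13 to $H_w$, obtaining $y$ and $T$. Give each vertex of $H$ the total $y$-weight of its copies. Let $x'(e)$ be the least such weight among the representatives of $e$, divided by $T$. Choosing the lightest representatives along a path shows that $x'$ is a fractional multicut. The total $y$-weight is $O(F^{2+\epsilon})$ and is less than $U$, so $x'$ vanishes on arcs with $U$ representatives. The support of $x'$ therefore has size at most the total $y$-weight, and its cost is at most that weight divided by $T$, which is $O(F^{1+\epsilon})$. ∎

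**Proof of Theorem 2.** We may assume $x\ne0$. Put $\bar c=\sum_ec(e)x(e)/\|x\|$ and $c'(e)=\max\{1,c(e)/\bar c\}$. Under $c'$, the cost of $x$ is at most $2\|x\|$. Theorem 1 gives a multicut $M$ with $c'(M)=O(\|x\|^{1.486})$, and $c(M)\le\bar c\,c'(M)$. ∎

## 4 Further remarks

By the reductions in [3], a ratio of $O(\|x\|^\beta)$ in Theorem 2 implies a ratio of $n^{\beta/(1+\beta)+o(1)}$ for $n$-vertex networks with arbitrary capacities. So Theorem 2 gives $C(G)=O(n^{0.328})F(G)$ as a by-product. Conversely, the $\tilde\Omega(n^{1/7})$ lower bound of [5] shows that the exponent in Theorem 1 cannot be less than $7/6$.

We have no reason to think that $1.486$ is the true exponent. The fourth power in the definition of $\operatorname{cap}$ and the distribution of $\xi$ were chosen so that the inequalities can be checked by hand.

## References

[1] A. Agarwal, N. Alon, and M. Charikar. Improved approximation for directed cut problems. In *Proc. Symposium on the Theory of Computing*, pages 671–680, 2007.

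[2] N. Alon and B. Schieber. Optimal preprocessing for answering on-line product queries. Technical report, Tel Aviv University, 1987.

[3] G. Bodwin and L. Samborska. Improved upper bounds for the directed flow-cut gap. arXiv:2604.03412, 2026.

[4] J. Cheriyan, H. Karloff, and Y. Rabani. Approximating directed multicuts. *Combinatorica* 25:251–269, 2005. Preliminary version in *Proc. Foundations of Computer Science*, 2001.

[5] J. Chuzhoy and S. Khanna. Polynomial flow-cut gaps and hardness of directed cut problems. *Journal of the ACM* 56(2), 2009.

[6] N. Garg, V. V. Vazirani, and M. Yannakakis. Approximate max-flow min-(multi)cut theorems and their applications. *SIAM Journal on Computing* 25:235–251, 1996.

[7] A. Gupta. Improved results for directed multicut. In *Proc. Symposium on Discrete Algorithms*, pages 454–455, 2003.

[8] J.-P. Kahane and J. Peyrière. Sur certaines martingales de Benoit Mandelbrot. *Advances in Mathematics* 22:131–145, 1976.

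[9] M. Saks, A. Samorodnitsky, and L. Zosin. A lower bound on the integrality gap for minimum multicut in directed networks. *Combinatorica* 24:525–530, 2004.

[10] P. D. Seymour. Packing directed circuits fractionally. *Combinatorica* 15:281–288, 1995.

[11] D. K. Wagner. Disjoint $(s,t)$-cuts in a network. *Networks* 20:361–371, 1990.

[12] T. Wolff. An improved bound for Kakeya type maximal functions. *Revista Matemática Iberoamericana* 11:651–674, 1995.
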